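\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[numbers,sort]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\otil}{\widetilde{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}^\star}
\newcommand{\cZ}{\mathcal{Z}^\star}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\sinit}{s_{\mathrm{in}}}
\newcommand{\tpsi}{\widetilde\psi}
\newcommand{\tP}{\widetilde P}
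\newcommand{\hP}{\widehat P}
\newcommand{\bP}{\overline P}
\newcommand{\hD}{\widehat\Delta}
\newcommand{\err}{\mathrm{err}}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\tol}{tol}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\poly}{poly}

\title{Horizon-Free Regret in Adversarial Linear MDPs\\ with Bandit Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider linear Markov decision processes with adversarial rewards, bandit feedback and unknown transitions. Regret of order $\sqrt K$ over $K$ episodes is known to be achievable here, but all existing bounds grow polynomially with the horizon $H$. We remove this dependence in the standard horizon-free model, where the transition is the same at every step and the nonnegative rewards of an episode sum to at most one. Our algorithm has regret $\otil(d^6\sqrt K)$, where $d$ is the feature dimension and $H$ enters only through logarithms. It runs in polynomial time and needs no simulator or exploratory assumption. The guarantee holds with high probability against an adaptive adversary. The previous horizon-free bound for linear MDPs, $\otil(d^{5.5}\sqrt K+d^{6.5})$ by Zhang et al.~\cite{zhang24}, requires a fixed reward and is attained by a computationally inefficient algorithm.
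\end{abstract}

\section{Introduction}

This paper concerns episodic reinforcement learning in a large state space, where an adversary picks the rewards and the learner sees only those on its own trajectory. The rewards and the unknown transition are linear in a known $d$-dimensional feature. Each policy then acts like one arm of a linear bandit, and one would like to know whether the problem is really harder than an adversarial linear bandit.

As far as the number of episodes $K$ is concerned, it is not. Liu, Wei and Zimmert~\cite{liu24} obtained $\sqrt K$ regret with an inefficient algorithm and asked for an efficient one. Two recent papers supply it \cite{liu26,kulkarni26}. The remaining qualitative difference from bandits is the horizon: these bounds scale as $H^{7/2}$, $H^{9/2}$ and $H^4$. Some power of $H$ is necessary if each step has its own transition. For time-homogeneous transitions, whether long horizons are costly is a question that goes back to Jiang and Agarwal~\cite{jiang18}. In linear MDPs, the horizon-free bound of \cite{zhang24} is for a fixed reward, and even in that case Zhao et al.~\cite[Appendix D]{zhao26} list computational efficiency as open.

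We obtain $\sqrt K$ regret, polynomial running time and polylogarithmic dependence on $H$ together, under adversarial rewards and bandit feedback (Theorem~\ref{thm:main} and Table~\ref{tab}). To our knowledge, no horizon-free bound has been published for adversarial linear MDPs, even with full information and unlimited computation. The algorithm has two parts.

\begin{table}[h]
\centering\small
\begin{tabular}{llcc}
\hline
 & Regret, up to logarithms & Adversarial & Efficient\\ \hline
Liu, Wei and Zimmert \cite{liu24} & $d^{7/2}H^{7/2}\sqrt K$ & yes & no\\
Liu, Wei and Zimmert \cite{liu24} & $d^{3/2}H^{3}K^{3/4}$ & yes & yes\\
Liu, Wei and Zhou \cite{liu26} & $d^{5}H^{9/2}\sqrt K$ & yes & yes\\
Kulkarni et al.\ \cite{kulkarni26} & $d^{3}H^{4}\sqrt K$ & yes & yes\\ \hline
Zhang et al.\ \cite{zhang24} & $d^{11/2}\sqrt K$ & no & no\\
This paper & $d^{6}\sqrt K$ & yes & yes\\ \hline
\end{tabular}
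\caption{Leading terms. The first four rows allow step-dependent models and total reward up to $H$. The last two assume a time-homogeneous model and total reward at most one. They gain one factor of $H$ on the scale of the first four.}\label{tab}
\end{table}

\paragraph{Horizon-free planning.} We pool samples across steps in a weighted regression. Its error is governed by the variance of the regressed function along past trajectories. To keep that variance small, we plan in a genuine MDP supported on the observed states, and we repair this MDP by convex projections until it agrees with the regression (Section~\ref{sec:plan}).

\paragraph{Bandit learning without off-policy evaluation.} The planner returns an optimistic value and a policy, but no estimate of the policy's expected feature. The reductions to linear bandits in \cite{kong23,liu24,liu26} all need such estimates. We give a reduction that executes only $\otil(d^6)$ different policies, so that their features can be measured by running them (Section~\ref{sec:bandit}).

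\subsection{Related Work}

\paragraph{Adversarial linear MDPs.} Without a simulator, efficient algorithms progressed from $K^{14/15}$ regret \cite{luo21} through $K^{8/9}$ \cite{dai23}, $K^{6/7}$ \cite{sherman23} and $K^{3/4}$ \cite{liu24} to $\sqrt K$ \cite{liu26,kulkarni26}. The view of policies as arms is due to \cite{kong23}. Closest to Section~\ref{sec:bandit} is \cite{liu26}, which builds on \cite{ito19}. It keeps an outer approximation of the set of policy features and either realizes a queried point or cuts it off; related procedures appear in \cite{kakade09}. We use the same dichotomy. Their algorithm needs only the total reward of each episode, whereas ours uses the per-step feedback of \cite{liu24}. Our cuts follow the simplex method of \cite{yamnitsky82}. Our use of negative regret to pay for restarts is inspired by \cite{hazan16}.

\paragraph{Horizon-free learning.} Horizon-free bounds are known for tabular MDPs \cite{wang20,zhang22,zhou26} and linear mixture MDPs \cite{zhou22}. Ji et al.~\cite{ji23} allow adversarial rewards in linear mixture MDPs, with full information and a dependence on the logarithm of the number of states. These works estimate the whole transition, which is too large an object in a linear MDP. From \cite{zhang24} we take two ideas: a dyadic partition of the horizon, and a bound in terms of $d$ on how much the value function varies over time. That paper also allows noisy rewards and arbitrary initial states, which we do not treat. Our regression weights are a form of the uncertainty weighting of \cite{he22,zhou22}.

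\section{Preliminaries}

\paragraph{Interaction and regret.} The MDP has a countable state space $\cS$, an action set $\cA$ of size $A$, an initial state $\sinit$ and a transition kernel $P$. Before episode $k\in[K]$, the adversary chooses a reward function $r_k$, possibly depending on all earlier episodes. The learner starts at $s_{k,1}=\sinit$. At step $h\in[H]$ it takes $a_{k,h}$ and observes $r_k(s_{k,h},a_{k,h})$ and $s_{k,h+1}\sim P(\cdot\mid s_{k,h},a_{k,h})$. A policy may be randomized and may depend on the states and actions seen so far in the episode. Its expected total reward under $r$ is $V^\pi(r)$.

\begin{definition}[Regret]
$\mathcal R_K=\sup_\pi\sum_{k=1}^KV^\pi(r_k)-\sum_{k=1}^K\sum_{h=1}^Hr_k(s_{k,h},a_{k,h})$.
\end{definition}

\subsection{Linear MDP}

\begin{definition}[Homogeneous linear MDP with bounded total reward]\label{def:mdp}
There are known features $\phi(s,a)\in\R^d$ with $\|\phi(s,a)\|\le1$, and unknown vectors $\psi(s')$ and $\theta_k$, such that
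\[
P(s'\mid s,a)=\ip{\phi(s,a),\psi(s')},\qquad r_k(s,a)=\ip{\phi(s,a),\theta_k}\ge0 .
\]
Here $\|\sum_s|\psi(s)|\|\le\sqrt d$, with the absolute value taken entrywise, and $\|\theta_k\|\le\sqrt d$. For every $k$, we have $\sum_{h=1}^Hr_k(s_h,a_h)\le1$ on every trajectory that has positive probability under some policy.
\end{definition}

The reward changes between episodes but does not depend on $h$. This restriction is necessary. Otherwise, deciding at which step to move to an absorbing state is already an $H$-armed bandit, with regret $\Omega(\sqrt{HK})$ for $K\ge H$ \cite{auer02}.

\paragraph{Notation.} Unmarked norms are Euclidean, and $\clip$ is the projection onto $[0,1]$. A \emph{feature} is a vector $x=\phi(s,a)$. For $f:\cS\to\R$, write $\psi f=\sum_s\psi(s)f(s)$, $Pf(x)=x^\top\psi f$ and $\V f(x)=Pf^2(x)-(Pf(x))^2$. Given a failure probability $\delta$, set
\begin{gather*}
\lambda=\log(2dKH/\delta),\quad m=\lceil\log_2K\rceil,\quad J=\lceil\log_2H\rceil,\quad D=d+2,\\
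\iota=C_1d^2\lambda^2,\quad \epsilon=\sqrt{\iota/K},\quad \beta=200\sqrt{md\iota K},\quad \xi=1/(2dKH).
\end{gather*}
The constants $C_1,C_2,C_3$ are sufficiently large absolute constants, chosen in this order, and $\otil$ hides powers of $\lambda$. We assume $K\ge\max\{256\iota,D^4\}$, since otherwise $\mathcal R_K\le K$ already gives our bound. In particular $\epsilon\le1/16$. Running times refer to real arithmetic, and we count solving an explicit convex quadratic program as a polynomial-time operation.

\section{Horizon-Free Optimistic Planning}\label{sec:plan}

\subsection{Solution Ideas}

Suppose we estimate $Pf(x)$ by regression and weight each sample $x_i$ by the inverse of its uncertainty. The error is then about $\|x\|_{\Lambda^{-1}}(\sum_i\V f(x_i))^{1/2}$, where $\Lambda$ is the weighted design matrix. Outside $\otil(d)$ episodes, the factors $\|x\|_{\Lambda^{-1}}$ sum to $\otil(d)$ over the whole run. It therefore suffices to show $\sum_i\V f(x_i)=\otil(dK)$, although there may be $KH$ samples.

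The usual total variance argument does not apply, because it pairs each step with its own value function, while here one function $f$ is paired with all steps. In a true MDP with nonnegative rewards, the optimal values with $n$ and $n+1$ steps to go differ by $O(d/n)$ \cite{zhang24}. One of them can thus stand in for the others over about $n$ steps. The proof uses the positivity of the transition, which a regression estimate lacks. We therefore plan with a \emph{valid} transition kernel, much as \cite{liu24} insist on valid occupancy measures. Our kernel need not be close to $P$. It only has to agree with the regression on its own value functions.

Two more devices are needed for adversarial rewards. First, a linear bandit algorithm asks about reward vectors of either sign, while the argument above needs nonnegative rewards. We let a policy \emph{discard} the reward of any step. The best response to a signed reward is then the best response to its positive part, and discarding can only understate the true return. Second, the feature sum of a trajectory may have norm $H$. We learn a norm in which it is usually at most one, and a small random counter steers the planner toward trajectories that violate this bound.

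\subsection{Epochs and Weighted Regression}

Every policy we execute has an internal \emph{clock} $n$. It starts at $H$, drops by one with each action, and may also jump downward. The policy may stop early and take a fixed action for the rest of the episode. The steps before it stops are \emph{active}. Let $j(n)=\lceil\log_2n\rceil$. An active step taken at clock $n$ belongs to every \emph{level} $j\in\{j(n),\dots,J\}$. The level-$j$ steps of an episode are thus consecutive, and there are at most $2^j$ of them.

The episodes are grouped into \emph{epochs}. We keep matrices $G,\Lambda_0,\dots,\Lambda_J$, all initially $I$, which are frozen within an epoch. To \emph{add} a list of features to a matrix $M$ means to replace $M$ by
\begin{equation}\label{eq:add}
M+\sum_{x\text{ in the list}}xx^\top/\|x\|_{M^{-1}} .
\end{equation}
Let $p(x)=\|x\|_{G^{-1}}\le1$. An epoch ends after episode $K$, or after the first episode at which
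\begin{enumerate}[label=(\roman*),nosep]
\item for some $j$, the sum of $\|x\|_{\Lambda_j^{-1}}$ over the level-$j$ steps of the epoch exceeds $1$; or
\item the features $x_1,\dots,x_H$ of this episode satisfy $\sum_hp(x_h)>1$.
\end{enumerate}
We then add the epoch's level-$j$ features to $\Lambda_j$, for every $j$. In case (ii) we also add $x_1,\dots,x_H$ to $G$.

\begin{lemma}\label{lem:epochs}
There are $O(d\lambda^2)$ epochs. At all times, $\|\theta_k\|_G\le\sqrt d+d\log_2(1+KH)$ for every $k$, and $\xi\le\|x\|_{\Lambda_j^{-1}}\le1$ for every feature $x$ and every $j$.
\end{lemma}

Fix an epoch. Let $\cD_j$ list the level-$j$ transitions $(s_i,x_i,s_i')$ of earlier epochs, and let $\omega_{ij}$ be the denominator used in \eqref{eq:add} when $x_i$ was added to $\Lambda_j$. For $f:\cS\to[0,1]$ define
\begin{align*}
\hP_jf(x)&=x^\top\Lambda_j^{-1}\sum_{i\in\cD_j}\frac{x_if(s_i')}{\omega_{ij}},&
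\widehat\V_jf(x)&=\clip\big[\hP_jf^2(x)-(\clip\hP_jf(x))^2\big],\\
b_n(x)&=\beta\max_{j\ge j(n)}\|x\|_{\Lambda_j^{-1}},&
\tol_nf(x)&=\epsilon\,\widehat\V_{j(n)}f(x)+b_n(x).
\end{align*}

\subsection{Planning in a Valid Model}

Let $\cS_\cD$ consist of $\sinit$ and the states $s_i'$ with $i\in\cD_J$. It contains every $s_i$. Let $\cX=\{\phi(s,a):s\in\cS_\cD,a\in\cA\}$. The valid models form the polytope
\[
\cM=\big\{\tpsi:\cS_\cD\to[-2KH,2KH]^d\ \big|\ x^\top\tpsi(s)\ge0\text{ and }x^\top\tpsi\one\ge\xi\text{ for all }x\in\cX,\ s\in\cS_\cD\big\}.
\]
For $\tpsi\in\cM$ let $\tP f(x)=x^\top\tpsi f/\max\{\xi,x^\top\tpsi\one\}$. On $\cX$ this is a Markov kernel into $\cS_\cD$. To control its behavior on other features, let $\bP_nf(x)$ be the projection of $\tP f(x)$ onto the interval $\hP_{j(n)}f(x)\pm\tol_nf(x)$.

The planner takes a unit vector $w\in\R^{d+1}$ and uses the reward
\[
g(x)=\tfrac1{2m}\max\{0,\ip{w_{1:d},G^{-1/2}x}\}\le p(x)/(2m).
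\]
It also keeps a \emph{counter} $c\in\{0,\dots,m\}$, which increases by one with probability $p(x)$ when $x$ is played, independently of the next state. Let $n^-=\lfloor2^{j(n)-1}\rfloor$. Set $V_{n,m}\equiv1$ for all $n$, and $V_{0,c}\equiv0$ for $c<m$. For $n\ge1$ and $c<m$, set
\begin{equation}\label{eq:vi}
\begin{aligned}
Q_{n,c}(x)&=\clip\big[g(x)+2b_n(x)+(1-p(x))\bP_nV_{n-1,c}(x)+p(x)\bP_nV_{n-1,c+1}(x)\big],\\
V_{n,c}(s)&=\max\big\{V_{n^-,c}(s),\ \max_aQ_{n,c}(\phi(s,a))\big\}.
\end{aligned}
\end{equation}
The \emph{greedy policy} starts at $(n,c)=(H,0)$. If $V_{n,c}(s)=V_{n^-,c}(s)$, it moves its clock to $n^-$ without acting. Otherwise it takes an action that maximizes $Q_{n,c}$. It stops when $n=0$ or $c=m$.

\begin{algorithm}[ht]
\caption{\textsc{Plan}$(w)$}
\begin{enumerate}[nosep,leftmargin=1.6em]
\item Take any $\tpsi\in\cM$.
\item For $n=1,\dots,H$:
\begin{enumerate}[nosep]
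\item \emph{Check $n$:} test whether $|\tP f(x)-\hP_{j(n)}f(x)|\le\tol_nf(x)$ for all $x\in\cX$ and $f\in\{V_{n-1,c}\}_{c=0}^m$.
\item If some pair $(f,x)$ fails, replace $\tpsi$ by its Euclidean projection onto
\begin{equation}\label{eq:proj}
\big\{\psi'\in\cM:\ |x^\top\psi'f-\hP_{j(n)}f(x)\,x^\top\psi'\one|\le\tfrac12\tol_nf(x)\,x^\top\psi'\one\big\},
\end{equation}
and restart Step 2. Otherwise define $Q_{n,c}$ and $V_{n,c}$ by \eqref{eq:vi}.
\end{enumerate}
\item Return the greedy policy $\pi$ and the value $\nu=V_{H,0}(\sinit)+2\epsilon$.
\end{enumerate}
\end{algorithm}

\subsection{The Planning Guarantee}

Consider an episode of the policy $\pi$ returned for $w$, with features $x_h$ and clock values $n_h$. Step $h$ is \emph{kept} if $g(x_h)>0$ and $\sum_{h'\le h}p(x_{h'})\le1$. The \emph{report} and the \emph{uncertainty} of the episode are
\[
Y=\Big(\frac1{2m}\sum_{h\text{ kept}}G^{-1/2}x_h,\ 0\Big),\qquad
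U=2\min\Big\{1,\ 4\sum_{h\text{ active}}b_{n_h}(x_h)\Big\}+\ind\Big\{\sum_{h=1}^Hp(x_h)>1\Big\}+5\epsilon .
\]
We have $\|Y\|\le1/2$ and $0\le U\le4$. The law of $(Y,U)$ does not depend on the rewards, and we denote its mean by $(y^\pi,u^\pi)$. Put $\vartheta_k=(2mG^{1/2}\theta_k,2)\in\R^{d+1}$. By Lemma~\ref{lem:epochs},
\[
\|\vartheta_k\|\le R:=2+2m\big(\sqrt d+d\log_2(1+KH)\big)=O(d\lambda^2).
\]
The number $\bar r_k=\ip{\vartheta_k,Y_k}\in[0,1]$ is the total reward of the kept steps of episode $k$. The learner observes it, and it is at most the learner's actual return.

\begin{lemma}\label{lem:plan}
For each epoch there is a nonempty set $\cY\subset\R^{d+1}$ of vectors of norm at most $3/4$ such that the following hold.
\begin{enumerate}[label=(\alph*),nosep]
\item For every policy $\pi^\star$ there is $y^\star\in\cY$ with $V^{\pi^\star}(r_k)\le\ip{\vartheta_k,y^\star}$ for all $k$ in the epoch.
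\item On an event $\cE_1$ of probability at least $1-\delta/4$, every call to \textsc{Plan} in every epoch takes $\poly(d,H,K,A)$ time and returns $(\pi,\nu)$ with
\[
\ip{w,y^\star}\le\nu\le\ip{w,y^\pi}+u^\pi\qquad\text{for all }y^\star\in\cY .
\]
\end{enumerate}
Moreover, if each episode executes a policy planned in its own epoch, then $\sum_{k=1}^KU_k=O(d^{5/2}\lambda^{9/2}\sqrt K)$.
\end{lemma}

The proofs for this section are in Appendix~\ref{app:plan}.

\section{Computationally Efficient Bandit Algorithm}\label{sec:bandit}

By Lemma~\ref{lem:plan}(a), it is enough to compete with every $y^\star\in\cY$ in a linear bandit with reward vectors $\vartheta_k$. We solve this problem afresh in each epoch.

\subsection{Tracking a Target}

A \emph{tracker} tries to make a fixed target $y$ with $\|y\|\le1$ playable. It keeps a list of policies, initially empty. Each policy $\pi$ on the list was returned by \textsc{Plan} for some query $w_\pi$. Let $N_\pi$ be the number of times it has been executed. Let $\hat\gamma_\pi$ and $\hat u_\pi$ be the averages of $Y-y+(U+1/K)w_\pi$ and of $U$ over these executions, or zero if $N_\pi=0$. Set $\rho_\pi=C_2\sqrt{\lambda/(N_\pi+1)}$.

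\begin{algorithm}[ht]
\caption{\textsc{Refresh} (tracker with target $y$)}
\begin{enumerate}[nosep,leftmargin=1.6em]
\item If the list is nonempty, minimize $\|\E_{\pi\sim q}\hat\gamma_\pi\|-19D\,\E_{\pi\sim q}\rho_\pi$ over distributions $q$ on it, to accuracy $1/K$. If the value found is at most $1/K$, return $q$ and $\err=\E_{\pi\sim q}[21D\rho_\pi+\hat u_\pi]$.
\item Compute an approximate centroid $\bar w$ (Lemma~\ref{lem:centroid}) of
$\widehat\Theta=\{w:\|w\|\le1,\ \ip{w,\hat\gamma_\pi}\le\rho_\pi\text{ for all listed }\pi\}$.
Write $\bar w=\|\bar w\|w$ with $\|w\|=1$, and let $(\pi,\nu)=\textsc{Plan}(w)$.
\item If $\nu+1/K<\ip{w,y}$, return the \emph{cut} $(w,\nu)$. Otherwise append $\pi$ to the list and go to Step 1.
\end{enumerate}
\end{algorithm}

This is a center-of-gravity method with noisy constraints. When Step 1 fails, the noise is too small to affect volumes, so the method makes progress. When Step 1 succeeds, the error of the mixture is comparable to the noise, and playing the mixture reduces the noise.

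\begin{lemma}\label{lem:track}
On the event $\cE$ of Appendix~\ref{app:event}, which has probability at least $1-\delta$, every list has size $O(D\log K)$ at all times. Moreover, every returned pair $(q,\err)$ satisfies $\|\E_{\pi\sim q}y^\pi-y\|\le\err$.
\end{lemma}

\subsection{Algorithm: A Simplex Method with Few Targets}

Each new target has to be measured from scratch, so we can afford only a few. We work with points $z=(t,y)\in\R\times\R^{d+1}=\R^D$, and write $t(z)$ and $y(z)$ for the two components. The algorithm keeps linearly independent linear functionals $F_1,\dots,F_D$. They are nonnegative at every comparator $(1,y^\star)$. Their sum at this point is at most a certain \emph{allowance} minus the regret to $y^\star$. The regret therefore never exceeds the allowance.

Progress is measured by $|\det(F_1,\dots,F_D)|$, which is bounded above. It grows after a cut, and it grows when we raise the allowance. It also grows when we play $D$ targets for long enough to tell them apart, because we then earn more than their center does. This limits the number of times the targets change.

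Let $v_1,\dots,v_D$ be the dual basis, so that $F_l(v_i)=\ind\{l=i\}$. Define
\begin{equation}\label{eq:probe}
\bar v=\sum_lv_l,\qquad z_i=\bar v-\tfrac12v_i,\qquad t_i=t(z_i),\qquad \bar t=t(\bar v),\qquad T=\sum_it_i=(D-\tfrac12)\bar t .
\end{equation}
The $z_i$ also form a basis. The parameters are
\[
\eta=1/(2000D^2),\qquad L=\lceil K/D^4\rceil,\qquad B=C_3RD^3\lambda\sqrt K .
\]
All changes to the functionals use one operation, $\textsc{Update}(\alpha,\chi)$, where $\alpha\in\R^D$ and $\chi$ is an optional linear functional. Without $\chi$, it sets $F_l\gets(1+\alpha_l)F_l$. With $\chi$, it picks $l^*\in\arg\max_l\chi(v_l)$, puts $\alpha'_l=-4\eta\chi(v_l)/\chi(v_{l^*})$ for $l\ne l^*$, and simultaneously sets
\[
F_l\gets(1+\alpha_l+\alpha'_l)F_l\quad(l\ne l^*),\qquad F_{l^*}\gets(1+\alpha_{l^*})F_{l^*}-\sum_{l\ne l^*}\alpha'_lF_l .
\]

\begin{algorithm}[ht]
\caption{Main algorithm (restarted in every epoch)}\label{alg:main}
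Initialize $F_l(t,y)=t+y_l$ for $l<D$, and $F_D(t,y)=Dt-\sum_ly_l$. Until the epoch ends, compute \eqref{eq:probe} and carry out the first case that applies.
\begin{enumerate}[nosep,leftmargin=1.6em]
\item If $\|y(z_i)\|>t_i$ for some $i$, take a unit vector $w$ with $\ip{w,y(z_i)}=\|y(z_i)\|$. Call $\textsc{Update}(0,\chi)$ with $\chi(t,y)=t-\ip{w,y}$.
\item If $\bar t>1/B$, call $\textsc{Update}(\alpha)$ with $\alpha_l=\eta\,t(v_l)/\bar t$.
\item Otherwise run a \emph{window}. Start $D$ trackers with targets $y(z_i)/t_i$, set the linear functional $\hD$ to $0$, and repeat the following, where $k$ denotes the next episode.
\begin{enumerate}[nosep]
\item \textsc{Refresh} each tracker $i$ to obtain $(q_{k,i},\err_{k,i})$. If a tracker returns a cut $(w,\nu)$, set $\chi(t,y)=(\nu+1/K)t-\ip{w,y}$ and close the window.
\item Let $W_{k,i}=\exp\big(-\hD(z_i+(t_i/\bar t)\bar v)/(T\sqrt K)\big)$ and $p_{k,i}=\dfrac{t_i}{2T}+\dfrac{W_{k,i}t_i}{2\sum_lW_{k,l}t_l}$.
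\item Draw $I_k\sim p_k$ and $\pi_k\sim q_{k,I_k}$. Execute $\pi_k$ and pass $(Y_k,U_k)$ to tracker $I_k$.
\item Add to $\hD$ the functional $\hD_k$ defined by $\hD_k(z_i)=t_i\bar r_k(1-\ind\{I_k=i\}/p_{k,i})$.
\item Close the window if $\hD(\bar v)\ge\eta$, if it has lasted $L$ episodes, if its uncertainties sum to at least $\sqrt K$, or if the epoch has ended.
\end{enumerate}
On closing, let $E_i=Rt_i\sum_{k\text{ in the window}}\err_{k,i}+C_2T\sqrt{L\lambda}$ and $\varepsilon_l=2E_l+2\sum_iE_i/(D-\frac12)$. Call \textsc{Update} with $\alpha_l=\hD(v_l)-\varepsilon_l$, and with $\chi$ if a cut was returned.
\end{enumerate}
\end{algorithm}

If a step is undefined or exceeds the polynomial time bound proved below, the learner plays arbitrarily from then on. This does not happen on $\cE$.

\subsection{Regret Guarantee}

The analysis of Algorithm~\ref{alg:main} is in Appendix~\ref{app:bandit}. It yields our main result.

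\begin{theorem}\label{thm:main}
Under Definition~\ref{def:mdp}, Algorithm~\ref{alg:main} runs in time $\poly(d,H,K,A,\log(1/\delta))$. Against any adaptive adversary, with probability at least $1-\delta$,
\[
\mathcal R_K=O\big(d^6\sqrt K\log^8(2dKH/\delta)\big).
\]
\end{theorem}

The theorem also covers the per-step loss scale of \cite{liu24}. If $\ell_k=\ip{\phi,\theta_k}\in[0,1]$, then $(1-\ell_k)/(2H)$ is an admissible reward, with parameter $(\psi\one-\theta_k)/(2H)$.

\begin{corollary}
In a homogeneous linear MDP with adversarial linear losses $\ell_k(s,a)\in[0,1]$ and bandit feedback, regret $\otil(d^6H\sqrt K)$ is achievable in polynomial time.
\end{corollary}

This is optimal in both $H$ and $K$ up to logarithms. Indeed, if the first action selects one of two absorbing states, the problem is a two-armed bandit with losses of scale $H$.

\section{Conclusion}

With a time-homogeneous transition, an adversarial linear MDP can be learned in polynomial time with the regret of an adversarial linear bandit, up to logarithms and a polynomial in $d$. Two questions remain. The factor $d^6$ is far from the $\Omega(d\sqrt K)$ lower bound for linear bandits \cite{dani07}. Also, discarding rewards requires per-step feedback, and we do not know whether the theorem extends to the aggregate feedback of \cite{liu26}.

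\appendix

\section{Omitted Details in Section~\ref{sec:plan}}\label{app:plan}

\subsection{Counting Epochs}

\begin{proof}[Proof of Lemma~\ref{lem:epochs}]
Let $M'$ be the matrix in \eqref{eq:add}. Since $\det(I+X)\ge1+\operatorname{tr}X$ for $X\succeq0$, we have $\det M'\ge(1+\sum_x\|x\|_{M^{-1}})\det M$. Since $|\ip{\theta,x}|\le\|\theta\|_M\|x\|_{M^{-1}}$, we also have
\begin{equation}\label{eq:grow}
\|\theta\|_{M'}^2\le\|\theta\|_M^2+\|\theta\|_M\sum_x|\ip{\theta,x}|\le\Big(\|\theta\|_M+\frac12\sum_x|\ip{\theta,x}|\Big)^2 .
\end{equation}
Applied to unit vectors, this shows that the eigenvalues of all $J+2$ matrices stay in $[1,(1+KH)^2]$. Each determinant can therefore double at most $2d\log_2(1+KH)$ times. Every epoch but the last doubles one of them, which bounds the number of epochs.

Each update of $G$ doubles $\det G$ and uses one feasible trajectory. By \eqref{eq:grow} and Definition~\ref{def:mdp}, it increases $\|\theta_k\|_G$ by at most $1/2$, for every $k$. Finally, $x^\top\psi\one=1$ implies $\|x\|\ge1/\sqrt d$, so $\|x\|_{\Lambda_j^{-1}}\ge1/(\sqrt d(1+KH))\ge\xi$.
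\end{proof}

Since $\Lambda_j$ only grows, $\omega_{ij}\ge\|x_i\|_{\Lambda_j^{-1}}$. Expanding $x=\Lambda_j\Lambda_j^{-1}x$ therefore gives
\begin{equation}\label{eq:rep}
x=\sum_{i\in\cD_j}c_ix_i+\Lambda_j^{-1}x,\qquad c_i=\frac{x^\top\Lambda_j^{-1}x_i}{\omega_{ij}},\qquad \max\{|c_i|,\|\Lambda_j^{-1}x\|\}\le\|x\|_{\Lambda_j^{-1}} .
\end{equation}

\subsection{Uniform Concentration}

Unrolling \eqref{eq:vi} shows that $V_{n,c}(s)$ is a maximum over actions and over the functions $Q_{n',c}$ with $n'\in\{n,n^-,(n^-)^-,\dots,1\}$. There is one such $n'$ for each value of $j(n')$ in $\{0,\dots,j(n)\}$. Each $Q_{n',c}$ is a fixed expression in $x$ and in the following parameters:
\begin{itemize}[nosep]
\item the matrices $G^{-1/2},\Lambda_0^{-1/2},\dots,\Lambda_J^{-1/2}$ and the vectors $w$ and $\tpsi\one$, which are shared by all $n'$;
\item for each of the two functions $f$ being backed up, the vector $\tpsi f$ and the regression vectors of $f$ and $f^2$.
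\end{itemize}
In total there are $O(d^2(J+1))$ real parameters, each of magnitude $\poly(d,K,H)$. The expression has bounded depth. It uses sums, products, norms, maxima, minima, and division by a number that is at least $\xi$. It is thus $\poly(d,K,H)$-Lipschitz in the parameters.

Let $\cF$ consist of the constants $0$ and $1$ and all functions $\cS\to[0,1]$ of this form, with the parameters ranging over a cube of the above magnitude. The class $\cF$ does not depend on the data, and it contains every $V_{n,c}$ that the algorithm computes.

Consider the following test functions $X(x,\omega,s')\in[-1,1]$, where $f,f'\in\cF$ and $\omega\ge\xi$:
\begin{enumerate}[label=(T\arabic*),nosep,leftmargin=3em]
\item $\max\{-1,\min\{1,u^\top x/\omega\}\}\,f(s')^q$, with $\|u\|\le1$ and $q\in\{1,2\}$;
\item $(f(s')-f'(s'))^2$;
\item $\clip\Big[\dfrac{u^\top\psi(s')}{|z^\top\psi(s')|+\|\psi(s')\|}\Big](f(s')-b)$, with $\|u\|\le1/\xi$, $\|z\|\le KH$ and $b\in[0,1]$.
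\end{enumerate}
States with $\psi(s')=0$ never occur as next states, and we omit them from (T3) and from sums over next states.

\begin{lemma}\label{lem:unif}
With probability at least $1-\delta/4$, for every epoch, every $j$ and every test function,
\[
\Big|\sum_{i\in\cD_j}(X_i-\E_iX_i)\Big|\le\Big(\iota\sum_{i\in\cD_j}\operatorname{Var}_iX_i\Big)^{1/2}+\iota .
\]
Here $X_i=X(x_i,\omega_{ij},s_i')$, and $\E_i$ and $\operatorname{Var}_i$ are over $s_i'\sim P(\cdot\mid x_i)$. We call this event $\cE_1$.
\end{lemma}

\begin{proof}
The levels of a step and its weights $\omega_{ij}$ are determined before its next state is drawn. For a fixed test function, the sum is therefore a martingale. The test functions have $O(d^2(J+1))$ polynomially bounded parameters and are polynomially Lipschitz in them. For (T3), this holds because the ratio depends on $\psi(s')$ only through its direction. So there is a $1/(KH)$-cover in the supremum norm whose size has logarithm $O(d^2\lambda^2)$.

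Apply Lemma~\ref{lem:mart}(a) to each member of the cover, each $j$, both signs, and each variance threshold $1,2,4,\dots$ up to $2KH$. Passing from the cover to an arbitrary test function changes both sums by $O(1)$. The claim follows when $C_1$ is large enough.
\end{proof}

For the rest of this appendix we assume $\cE_1$. Let $\Gamma_j(f)=\sum_{i\in\cD_j}\V f(x_i)$. We will use the bound $\V(f^2)\le4\V f$, which holds for $f$ with values in $[0,1]$.

\begin{lemma}\label{lem:conseq}
For all $f,f'\in\cF$, all features $x$, all $j$, and $q\in\{1,2\}$,
\begin{align}
|\hP_jf^q(x)-Pf^q(x)|&\le\|x\|_{\Lambda_j^{-1}}\big(2\sqrt{\iota\Gamma_j(f)}+2\iota\big),\label{eq:c1}\\
\Gamma_j(f)&\le2K+6\iota+4\sum_{i\in\cD_j}\big(Pf(x_i)-f(s_i)\big)_+,\label{eq:c2}\\
\Gamma_j(f)&\le2\Gamma_j(f')+4\sum_{i\in\cD_j}(f-f')^2(s_i')+6\iota .\label{eq:c3}
\end{align}
\end{lemma}

\begin{proof}
By \eqref{eq:rep}, the error in \eqref{eq:c1} equals $\sum_ic_i(f^q(s_i')-Pf^q(x_i))-x^\top\Lambda_j^{-1}\psi f^q$. For the sum, use (T1) with $u=\Lambda_j^{-1}x/\|x\|_{\Lambda_j^{-1}}$. The last term is at most $\sqrt d\,\|x\|_{\Lambda_j^{-1}}$ in absolute value.

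For \eqref{eq:c2}, let $\bar f=1-f$. Then
\[
\V f(x_i)=P\bar f^2(x_i)-(P\bar f(x_i))^2\le P\bar f^2(x_i)-\bar f(s_i)^2+2(Pf(x_i)-f(s_i))_+ .
\]
By (T2), $\sum_iP\bar f^2(x_i)\le\sum_i\bar f(s_i')^2+2\sqrt{\iota\Gamma_j(f)}+\iota$. The sum $\sum_i(\bar f(s_i')^2-\bar f(s_i)^2)$ telescopes within each episode, so it is at most $K$. Now use $2\sqrt{\iota\Gamma_j(f)}\le\Gamma_j(f)/2+2\iota$ and rearrange.

For \eqref{eq:c3}, let $a=\sum_iP(f-f')^2(x_i)$, so that $\Gamma_j(f)\le2\Gamma_j(f')+2a$. By (T2), $a\le\sum_i(f-f')^2(s_i')+\sqrt{\iota a}+\iota$. Hence $a\le2\sum_i(f-f')^2(s_i')+3\iota$.
\end{proof}

\subsection{An Accurate Valid Model Exists}

The next lemma constructs a model by importance sampling. It depends on the unknown $\psi$ and is used only in the analysis.

\begin{lemma}\label{lem:ideal}
There is $\psi^\circ\in\cM$ such that $P^\circ f(x)=x^\top\psi^\circ f/x^\top\psi^\circ\one$ satisfies, for all $f\in\cF$ and all features $x$,
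\[
|P^\circ f(x)-Pf(x)|\le\tfrac\epsilon2\V f(x)+\tfrac\beta{10}\|x\|_{\Lambda_J^{-1}} .
\]
\end{lemma}

\begin{proof}
Let $z=\sum_{i\in\cD_J}x_i$ and $\mu(s)=z^\top\psi(s)+\|\psi(s)\|$. Define $\psi^\circ$ by
\[
\psi^\circ f=\sum_{i\in\cD_J}\frac{\psi(s_i')}{\mu(s_i')}f(s_i')+\xi f(\sinit)\,\psi\one .
\]
We have $x^\top\psi(s)\ge0$, $x^\top\psi\one=1$ and $\|\psi(s)\|\le\mu(s)$. Hence $\psi^\circ\in\cM$.

Fix $x$, and put $a=\|x\|_{\Lambda_J^{-1}}$ and $\varrho(s)=P(s\mid x)/\mu(s)$. By \eqref{eq:rep}, $0\le\varrho\le a$. Let $\varphi=f-b$ with $f\in\cF$ and $b\in[0,1]$. Then $x^\top\psi^\circ\varphi=\sum_i(\varrho\varphi)(s_i')+\xi\varphi(\sinit)$, and
\[
\sum_iP(\varrho\varphi)(x_i)=P\varphi(x)-\sum_s\varrho(s)\varphi(s)\|\psi(s)\|,\qquad
\sum_iP(\varrho\varphi)^2(x_i)\le\sum_s\mu(s)\varrho(s)^2\varphi(s)^2\le aP\varphi^2(x).
\]
Also $\sum_s\|\psi(s)\|\le d$ and $\xi\le a$. The function $\varrho\varphi/a$ is of type (T3), with $u=x/a$. Therefore
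\[
|x^\top\psi^\circ\varphi-P\varphi(x)|\le\sqrt{\iota aP\varphi^2(x)}+2\iota a .
\]
Suppose $\iota a\le1/16$. Taking $\varphi=1$ gives $x^\top\psi^\circ\one\ge1/2$. Taking $\varphi=f-Pf(x)$ then gives
\[
|P^\circ f(x)-Pf(x)|\le2\sqrt{\iota a\V f(x)}+16\iota a .
\]
This bound also holds when $\iota a>1/16$, because the left side is at most $1$. By AM--GM it is at most $\frac\epsilon2\V f(x)+(2/\epsilon+16)\iota a$, and $(2/\epsilon+16)\iota\le3\sqrt{\iota K}\le\beta/10$.
\end{proof}

\subsection{Regularity and Accuracy of the Value Functions}

The following lemma adapts the total variation argument of \cite{zhang24}. The clock jumps are what keep the values monotone even though the bonus depends on $n$.

\begin{lemma}\label{lem:reg}
Suppose the current model has passed Checks $1,\dots,n$. Then on $\cS_\cD$, for all $c<m$,
\[
V_{n',c}\le V_{n',c+1}\quad(0\le n'\le n),\qquad 0\le V_{n',c}-V_{n'-1,c}\le2md/n'\quad(1\le n'\le n).
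\]
\end{lemma}

\begin{proof}
On $\cX$ and up to clock $n$, recursion \eqref{eq:vi} holds with the Markov kernel $\tP$ in place of $\bP$. Monotonicity in $c$ follows by induction on the clock, since $V_{\cdot,m}\equiv1$.

Next we show $V_{n',c}\ge V_{n'-1,c}$. This is immediate if $(n')^-=n'-1$. Otherwise $n'$ and $n'-1$ have the same bonus and the same jump destination, and the claim follows by induction.

Let $\kappa_i=\max_{c,\,x\in\cX}\tP(V_{i,c}-V_{i-1,c})(x)$ for $1\le i\le n$. For $i<n$ we have $b_{i+1}\le b_i$ and $V_{(i+1)^-,c}\le V_{i,c}$. Hence $V_{i+1,c}-V_{i,c}\le\kappa_i$ on $\cS_\cD$, and so $\kappa_{i+1}\le\kappa_i$.

Among the vectors $x/(x^\top\tpsi\one)$ with $x\in\cX$, choose a basis of their span with maximum volume. Let it come from $x^1,\dots,x^{d'}$, where $d'\le d$. By Cramer's rule, every one of these vectors has coefficients in $[-1,1]$ in this basis \cite{awerbuch08}. Thus $\tP f(x)\le\sum_l\tP f(x^l)$ for all $f\ge0$ and $x\in\cX$. It follows that
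\[
i\kappa_i\le\sum_{i'\le i}\kappa_{i'}\le\sum_{c<m}\sum_l\tP(V_{i,c}-V_{0,c})(x^l)\le md .
\]
For $n'\ge2$, the increment is therefore at most $md/(n'-1)\le2md/n'$. For $n'=1$ it is at most $1$.
\end{proof}

\begin{lemma}\label{lem:acc}
Suppose the current model has passed Checks $1,\dots,n-1$. Then for every $f=V_{n-1,c}$ and every feature $x$,
\begin{align}
|\bP_nf(x)-Pf(x)|&\le\epsilon\V f(x)+2b_n(x),\label{eq:acc}\\
|P^\circ f(x)-\hP_{j(n)}f(x)|&\le\tfrac12\tol_nf(x).\label{eq:feas}
\end{align}
\end{lemma}

\begin{proof}
We use induction on $n$. Let $j=j(n)$. The main step is to show $\Gamma_j(f)\le70mdK$. This is trivial if $n=1$ or $c=m$, since $f$ is then constant.

Otherwise let $f'=V_{n-2,c}$ and $\kappa=2md/(n-1)$. Since $|\cD_j|\le2^jK\le2(n-1)K$, we have $|\cD_j|\kappa\le4mdK$. Fix $i\in\cD_j$. Using Check $n-1$, monotonicity in $c$, and \eqref{eq:acc} at $n-1$, we get
\[
f(s_i)\ge Q_{n-1,c}(x_i)\ge\min\{1,\ \bP_{n-1}f'(x_i)+2b_{n-1}(x_i)\}\ge Pf'(x_i)-\epsilon\V f'(x_i).
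\]
Lemma~\ref{lem:reg} gives $0\le f-f'\le\kappa$ on $\cS_\cD$. Hence $(Pf'(x_i)-f'(s_i))_+\le\kappa+\epsilon\V f'(x_i)$. By \eqref{eq:c2},
\[
\Gamma_j(f')\le2K+6\iota+16mdK+4\epsilon\Gamma_j(f'),
\]
so $\Gamma_j(f')\le26mdK$. Since $(f-f')^2\le\kappa$ on $\cS_\cD$, inequality \eqref{eq:c3} gives $\Gamma_j(f)\le52mdK+16mdK+6\iota\le70mdK$.

By \eqref{eq:c1} and the choice of $\beta$, both $\hP_jf(x)$ and $\hP_jf^2(x)$ have error at most $b_n(x)/10$. Hence $|\widehat\V_jf(x)-\V f(x)|\le3b_n(x)/10$. The left side of \eqref{eq:acc} is at most $\tol_nf(x)+b_n(x)/10$, which proves \eqref{eq:acc}. By Lemma~\ref{lem:ideal}, the left side of \eqref{eq:feas} is at most $\frac\epsilon2\V f(x)+b_n(x)/5\le\frac12\tol_nf(x)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:plan}}

\paragraph{Running time.} This is the standard analysis of the relaxation method \cite{agmon54}. By \eqref{eq:feas}, each polytope \eqref{eq:proj} contains $\psi^\circ$. The current model violates one of its two new linear inequalities by at least $\frac12\tol_nf(x)\,\xi\ge\xi^2/2$. That inequality has polynomially bounded coefficients, so the projection moves $\tpsi$ by at least $1/\poly(d,K,H)$. It decreases $\|\tpsi-\psi^\circ\|^2$ by at least the square of this distance. Since $\cM$ has polynomial diameter, there are polynomially many restarts.

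\paragraph{Bellman inequalities.} At termination, all checks have passed. Suppose $x$ is played at $(s,n,c)$. Let $V'=V_{n-1,c'}(s')$ be the random next value, and let $\sigma^2$ be its conditional variance. By the law of total variance, $\sigma^2\ge(1-p(x))\V V_{n-1,c}(x)+p(x)\V V_{n-1,c+1}(x)$. So \eqref{eq:acc} gives
\begin{equation}\label{eq:bell}
\min\{1,\ g(x)+\E V'\}-\epsilon\sigma^2\le Q_{n,c}(x)\le g(x)+4b_n(x)+\E V'+\epsilon\sigma^2 .
\end{equation}
In particular, $V=V_{n,c}(s)$ satisfies $V\ge\E V'-\epsilon\sigma^2$ for every action. Therefore
\[
\E(1-V')^2-(1-V)^2\ge\sigma^2-2(\E V'-V)_+\ge\sigma^2/2 .
\]
The jumps of the greedy policy leave $V$ unchanged. Telescoping shows that, for the greedy policy and for any policy that never jumps,
\begin{equation}\label{eq:totvar}
\E\sum_{h\text{ active}}\sigma_h^2\le2 .
\end{equation}

\paragraph{The comparators.} Run an arbitrary policy $\pi^\star$ with the clock and the counter alongside, and without jumps. Call a step active if the counter is below $m$ when the step is taken. Let $\mathsf O$ be the event that the counter reaches $m$. Define
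\[
y^\star=\Big(\frac1{2m}\E\sum_{h\text{ active}}G^{-1/2}x_h,\ \frac12\Pr[\mathsf O]\Big),
\]
and let $\cY$ be the set of these vectors. The expected sum of $p(x_h)$ over active steps equals the expected final counter, which is at most $m$. Hence $\|y^\star\|\le1/\sqrt2\le3/4$. Inactive steps occur only on $\mathsf O$, and their total reward is at most $1$. So $V^{\pi^\star}(r_k)\le\ip{\vartheta_k,y^\star}$, which is (a).

\paragraph{Optimism.} Give this run the payoff $\sum_{h\text{ active}}g(x_h)+\frac12\ind\{\mathsf O\}$. Its mean is at least $\ip{w,y^\star}$. Given any history and current action, the expected remaining payoff is at most $1$, because $g\le p/(2m)$. The cap at $1$ in \eqref{eq:bell} is therefore harmless. By backward induction, the current value $V_{n,c}(s)$ is at least the expected remaining payoff minus $\epsilon$ times the expected remaining sum of the $\sigma_h^2$. With \eqref{eq:totvar}, this gives $\nu\ge\ip{w,y^\star}$.

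\paragraph{The greedy policy.} Let $\tau$ be the first active step $h$ at which $4\sum_{h'\le h}b_{n_{h'}}(x_{h'})>1$ or $\sum_{h'\le h}p(x_{h'})>1$. Set $\tau=\infty$ if there is none. Whether $\tau=h$ is known before the transition at step $h$. Sum the upper bound in \eqref{eq:bell} over the active steps before $\tau$, and use $V\le1$ and \eqref{eq:totvar}:
\[
V_{H,0}(\sinit)\le\E\Big[\sum_{h<\tau,\ h\text{ active}}\big(g(x_h)+4b_{n_h}(x_h)\big)+\ind\{\tau<\infty\}\Big]+\Pr[\tau=\infty,\ \mathsf O]+2\epsilon .
\]
The sum of the $g(x_h)$ here is at most $\ip{w,Y}$. The other terms inside the expectation add up to at most $U-5\epsilon$. Along the active steps, $2^c\exp(-\sum_hp(x_h))$ is a supermartingale, so $\Pr[\tau=\infty,\mathsf O]\le e2^{-m}\le\epsilon$. Hence $\nu\le\ip{w,y^\pi}+u^\pi$, which completes (b).

\paragraph{Total uncertainty.} Leave out the last episode of an epoch. By rules (i) and (ii), the remaining episodes have $\sum_k\sum_hb_{n_{k,h}}(x_{k,h})\le\beta(J+1)$, and the indicator in $U$ vanishes on them. Lemma~\ref{lem:epochs} now gives
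\[
\sum_kU_k\le O(d\lambda^2)\big(8\beta(J+1)+3\big)+5\epsilon K=O(d^{5/2}\lambda^{9/2}\sqrt K).\tag*{\qed}
\]

\section{Omitted Details in Section~\ref{sec:bandit}}\label{app:bandit}

\subsection{The Good Event}\label{app:event}

For a policy on the list of a tracker with target $y$, let $\gamma_\pi=y^\pi-y+(u^\pi+1/K)w_\pi$. Let $\E_k$ condition on everything before the draw of $I_k$, including $\theta_k$. Let $\rho_{(k)}$ be the radius of the policy $\pi_k$ just before episode $k$. The event $\cE$ is the intersection of $\cE_1$ with the following three events.
\begin{enumerate}[label=($\cE_{\arabic*}$),start=2,nosep,leftmargin=3em]
\item At all times, every listed policy has $\|\hat\gamma_\pi-\gamma_\pi\|\le\rho_\pi$ and $|\hat u_\pi-u^\pi|\le\rho_\pi$.
\item Every approximate centroid has the property in Lemma~\ref{lem:centroid}.
\item Over every window, the sum of $X_k-\E_kX_k$ has absolute value at most $C_2T\sqrt{L\lambda}$ for each of the sequences $X_k=t_i\bar r_k\ind\{I_k=i\}/p_{k,i}$, and at most $O(D\lambda\sqrt L)$ for $X_k=22D\rho_{(k)}+U_k$.
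\end{enumerate}
Each of them fails with probability at most $\delta/4$. For $\cE_2$, the averaged vectors have norm at most $6$. The claim is thus trivial when $N_\pi=0$. Otherwise it follows from Lemma~\ref{lem:mart}(b), with a union bound over the episode of first execution and the value of $N_\pi$. For $\cE_3$, we give the $i$-th centroid computation failure probability $\delta/(8i^2)$. For $\cE_4$, the first sequences lie in $[0,2T]$ because $p_{k,i}\ge t_i/(2T)$, and the last lies in $[0,O(D\sqrt\lambda)]$. We apply Lemma~\ref{lem:mart}(b) with a union bound over $i$ and over the first episode and the length of the window. From now on we assume $\cE$.

\subsection{Analysis of the Tracker}

\begin{proof}[Proof of Lemma~\ref{lem:track}]
Note that $\rho_\pi\ge6/K$. If Step 1 returns $q$, then $\|\E_q\hat\gamma_\pi\|\le20D\,\E_q\rho_\pi$. Since $D\ge3$,
\[
\|\E_qy^\pi-y\|\le\|\E_q\gamma_\pi\|+\E_qu^\pi+1/K\le\E_q[(20D+3)\rho_\pi+\hat u_\pi]\le\err .
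\]

To bound the size of the list, let $\Theta=\{w:\|w\|\le1,\ \ip{w,\gamma_\pi}\le0\text{ for all listed }\pi\}$. This set changes only when a policy is appended, and $\Theta\subseteq\widehat\Theta$. Suppose Step 2 is reached. Then the list is empty or the minimum in Step 1 is positive. By the minimax theorem, some $w_0$ in the unit ball has $\ip{w_0,\hat\gamma_\pi}\le-19D\rho_\pi$ for all listed $\pi$. Let $a=1/(9D)$. For every $w\in\widehat\Theta$,
\[
\ip{(1-a)w+aw_0,\gamma_\pi}\le2\rho_\pi-a(19D-1)\rho_\pi\le0 .
\]
So $(1-a)\widehat\Theta+aw_0\subseteq\Theta$, and hence $\vol\Theta\ge\frac89\vol\widehat\Theta$. Since $\|\hat\gamma_\pi\|\le6$, the set $\widehat\Theta$ contains the ball of radius $1/K$ about the origin. Thus $\Theta$ has at least $\frac89K^{-D}$ times the volume of the unit ball whenever Step 2 is reached.

If a policy $\pi$ is now appended, Lemma~\ref{lem:plan}(b) and the test in Step 3 give $\ip{w_\pi,\gamma_\pi}\ge\nu+1/K-\ip{w_\pi,y}\ge0$. Therefore $\ip{\bar w,\gamma_\pi}\ge0$. If $\gamma_\pi=0$, Step 1 always succeeds from then on. Otherwise the new $\Theta$ lies in $\widehat\Theta\cap\{w:\ip{w-\bar w,\gamma_\pi}\le0\}$, whose volume is at most $\frac23\vol\widehat\Theta\le\frac34\vol\Theta$. This can happen only $O(D\log K)$ times.
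\end{proof}

\subsection{Analysis of One Update}

Fix an epoch. Let $\cZ$ be the set of points $(1,y)$ such that $y$ is within distance $1/K$ of some $y^\star\in\cY$. These points have $\|y\|\le1$ and span $\R^D$. Every functional $\chi$ passed to \textsc{Update} is nonnegative on $\cZ$ and negative at some $z_i$. For cuts returned by a tracker, nonnegativity follows from Lemma~\ref{lem:plan}(b). Any linear functional $\Delta$ satisfies
\begin{equation}\label{eq:coord}
\Delta=\sum_l\Delta(v_l)F_l,\qquad \Delta(v_l)=2\Delta(\bar v)-2\Delta(z_l),\qquad (D-\tfrac12)\Delta(\bar v)=\sum_i\Delta(z_i).
\end{equation}

\begin{lemma}\label{lem:update}
Suppose all $F_l$ are nonnegative on $\cZ$, and that $\sum_l(-\alpha_l)_+\le11D\eta$ and $\sum_l\alpha_l\ge-3\eta/2$. Then the new functionals are nonnegative on $\cZ$, and their sum is $\sum_l(1+\alpha_l)F_l$. The determinant is multiplied by at least $1-2\eta$. It is multiplied by at least $1+\eta/8$ if $\chi$ is present or $\sum_l\alpha_l\ge\eta/2$.
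\end{lemma}

\begin{proof}
Set $\alpha'_{l^*}=0$, and set $\alpha'=0$ if $\chi$ is absent. The formula for the sum is immediate.

Suppose $\chi$ is present. It is nonzero and nonnegative on the spanning set $\cZ$, so it is positive somewhere on $\cZ$. By \eqref{eq:coord}, this forces $\chi(v_{l^*})>0$. From $\chi(z_i)<0$ we get $\sum_l\chi(v_l)<\chi(v_i)/2\le\chi(v_{l^*})/2$. Hence $\alpha'_l\ge-4\eta$ and $\sum_l\alpha'_l\ge2\eta$. The new $F_{l^*}$ equals
\[
(1+\alpha_{l^*}-4\eta)F_{l^*}+4\eta\chi/\chi(v_{l^*}),
\]
which is nonnegative on $\cZ$. Every other functional is multiplied by a positive number, as is every functional when $\chi$ is absent.

The determinant is multiplied by $\prod_l(1+\alpha_l+\alpha'_l)$. Let $s=\sum_l(\alpha_l+\alpha_l')$ and $a=\sum_l(-\alpha_l-\alpha'_l)_+\le15D\eta$. Grouping the factors below and above one, we see that the product is at least
\[
(1-a)(1+a+s)=1+s(1-a)-a^2 .
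\]
Here $a\le1/2$ and $a^2\le\eta/8$. We always have $s\ge-3\eta/2$, and $s\ge\eta/2$ in the two cases named in the lemma.
\end{proof}

\subsection{Analysis of One Window}

For a window, let $\Delta(t,y)=\sum_k(t\bar r_k-\ip{\vartheta_k,y})$, where the sum is over its episodes. Thus $\Delta(1,y)$ is the negative of the regret to $y$ in the window.

\begin{lemma}\label{lem:window}
The vector $\alpha$ computed when a window closes satisfies
\[
\alpha_l\le\Delta(v_l)\ \text{ for all }l,\qquad \sum_l(-\alpha_l)_+\le11D\eta,\qquad \sum_l\alpha_l\ge\hD(\bar v)-\eta/2\ge-3\eta/2 .
\]
\end{lemma}

\begin{proof}
Cases 1 and 2 did not apply and $z_i\ne0$. Hence $t_i>0$, $\bar t\le1/B\le\eta$ and $T\le D/B$.

\emph{Estimation error.} We have
\[
\hD(z_i)-\Delta(z_i)=\sum_k\big(\ip{\vartheta_k,y(z_i)}-t_i\bar r_k\ind\{I_k=i\}/p_{k,i}\big).
\]
By Lemma~\ref{lem:track}, the conditional mean of the $k$-th term is at most $Rt_i\err_{k,i}$ in absolute value. With $\cE_4$, this gives $|\hD(z_i)-\Delta(z_i)|\le E_i$. By \eqref{eq:coord}, $|\hD(v_l)-\Delta(v_l)|\le\varepsilon_l$, so $\alpha_l\le\Delta(v_l)$.

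\emph{Size of the correction.} Since $t_i\le2Tp_{k,i}$ and $\hat u_\pi\le u^\pi+\rho_\pi$,
\[
\sum_it_i\err_{k,i}\le2T\,\E_k[22D\rho_{(k)}+U_k].
\]
The window uses $O(D^2\lambda)$ policies and lasts at most $L\le2K/D^4$ episodes. By Cauchy--Schwarz, $\sum_k\rho_{(k)}=O(D\lambda\sqrt L)=O(\lambda\sqrt K/D)$. The closing rule gives $\sum_kU_k\le\sqrt K+4$. Using $\cE_4$ once more, we get $\sum_iE_i=O(RT\lambda\sqrt K)$. Hence, for $C_3$ large enough,
\begin{equation}\label{eq:corr}
\sum_l\varepsilon_l\le5\sum_iE_i\le\eta/2 .
\end{equation}

\emph{Exponential weights.} Let $\ell_{k,i}=\hD_k(z_i+(t_i/\bar t)\bar v)$. We have $|\hD_k(z_i)|\le2T$ and
\[
|\hD_k(\bar v)|=\bar r_k\,|T-t_{I_k}/p_{k,I_k}|/(D-\tfrac12)\le\bar t ,
\]
so $|\ell_{k,i}|\le3T$. By construction, $\sum_ip_{k,i}\hD_k(z_i)/t_i=0$. Substituting the formula for $p_{k,i}$ gives
\[
\frac{\hD_k(\bar v)}{\bar t}+\frac{\sum_iW_{k,i}\hD_k(z_i)}{\sum_iW_{k,i}t_i}=0,\qquad\text{that is,}\qquad\sum_iW_{k,i}\ell_{k,i}=0 .
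\]
By Hoeffding's lemma, $\log\sum_iW_{k,i}$ grows by at most $9/(2K)$ in each episode. Let $\sigma=\hD(\bar v)$ at closing. It follows that
\begin{equation}\label{eq:hedge}
\hD(z_i)+(t_i/\bar t)\sigma\ge-T\sqrt K(\log D+5)\ge-\eta\qquad\text{for all }i .
\end{equation}
Summing over $i$ gives $(2D-1)\sigma\ge-D\eta$, so $\sigma\ge-\eta$. The closing rule gives $\sigma\le\eta+\bar t\le2\eta$. By \eqref{eq:coord} and \eqref{eq:hedge},
\[
\hD(v_l)\le4(1+t_l/\bar t)\eta+2\eta .
\]
The positive parts of the $\hD(v_l)$ therefore sum to at most $10D\eta$. Since $\sum_l\hD(v_l)=\sigma\ge-\eta$, their negative parts sum to at most $10D\eta+\eta$. Together with \eqref{eq:corr}, this proves the last two claims.
\end{proof}

\subsection{Finishing Up}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix an epoch. Let the allowance $\Xi$ start at $2D$ and grow by $\eta/\bar t\le\eta B$ whenever Case 2 occurs. Define
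\[
S(t,y)=\Xi t+\sum_k(t\bar r_k-\ip{\vartheta_k,y}),
\]
where the sum is over the episodes of the epoch's closed windows. We claim that after every update,
\begin{equation}\label{eq:inv}
F_l(z)\ge0\ \text{ for all }l\qquad\text{and}\qquad\sum_lF_l(z)\le S(z),\qquad\text{for all }z\in\cZ .
\end{equation}
This holds initially, since $\|y\|\le1$ and $\sum_lF_l=(2D-1)t$. We check that each case preserves it, using Lemma~\ref{lem:update}.
\begin{itemize}[nosep]
\item In Case 1, neither $\sum_lF_l$ nor $S$ changes.
\item In Case 2, $\sum_l\alpha_l=\eta$ and $\alpha_l=2\eta(1-t_l/\bar t)\le2\eta$. So $\sum_l(-\alpha_l)_+\le2D\eta$, and the lemma applies. By \eqref{eq:coord}, both $\sum_lF_l$ and $S$ grow by $\eta t/\bar t$.
\item In Case 3, the lemma applies by Lemma~\ref{lem:window}. On $\cZ$, the sum grows by $\sum_l\alpha_lF_l\le\sum_l\Delta(v_l)F_l=\Delta$, and $S$ grows by $\Delta$.
\end{itemize}

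\emph{The number of updates.} Fix $y^\star\in\cY$. Let $Z$ be the matrix with columns $(1,y^\star)$ and $(1,y^\star+e_l/K)$ for $l<D$, where $e_l$ is a standard basis vector. Then $|\det Z|=K^{1-D}$. Let $F$ be the matrix with rows $F_l$. By \eqref{eq:inv}, $FZ$ has nonnegative entries and column sums at most $\Xi+2KR$. Hadamard's inequality gives
\[
\log|\det F|\le D\log\big(K(\Xi+2KR)\big).
\]
Initially $|\det F|=2D-1\ge1$.

Let $n_-$ count the windows that close without a cut and with $\hD(\bar v)<\eta$. Let $n_+$ count all other updates. By Lemmas~\ref{lem:update} and~\ref{lem:window}, at every moment,
\[
\eta n_+/9-3\eta n_-\le D\log\big(K(2D+n_+\eta B+2KR)\big).
\]
Hence $n_+=O(n_-+D^3\lambda)$. A window counted by $n_-$ has length $L$, has total uncertainty at least $\sqrt K$, or is the last of its epoch. Summing over epochs and using Lemmas~\ref{lem:epochs} and~\ref{lem:plan}, we get
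\[
\sum_{\text{epochs}}n_-\le D^4+O(d^{5/2}\lambda^{9/2})+O(d\lambda^2),\qquad \sum_{\text{epochs}}(n_++n_-)=O(d^4\lambda^{9/2}).
\]
Each window calls \textsc{Plan} $O(D^2\lambda)$ times. There are thus $\otil(d^6)$ calls in all, and the running time is polynomial.

\emph{The regret.} Take any policy $\pi^\star$. In each epoch, take the vector $y^\star$ given by Lemma~\ref{lem:plan}(a). At the end of the epoch, \eqref{eq:inv} gives $S(1,y^\star)\ge0$. Summing over the episodes of the epoch,
\[
\sum_kV^{\pi^\star}(r_k)\le\sum_k\ip{\vartheta_k,y^\star}\le\Xi+\sum_k\bar r_k\le\Xi+\sum_k\sum_hr_k(s_{k,h},a_{k,h}).
\]
On $\cE$ this holds for all $\pi^\star$ simultaneously. Since $\eta B=O(d^2\lambda^3\sqrt K)$, we conclude that
\[
\mathcal R_K\le\sum_{\text{epochs}}(2D+n_+\eta B)=O(d^6\lambda^8\sqrt K).\qedhere
\]
\end{proof}

\section{Auxiliary Lemmas}

\begin{lemma}\label{lem:mart}
Let $(M_i)$ be a martingale difference sequence, and let $a,b,v>0$.
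\begin{enumerate}[label=(\alph*),nosep]
\item (Freedman \cite{freedman75}.) Suppose the $M_i$ are real and $|M_i|\le2$. The probability that some partial sum is at least $a$, while the corresponding sum of conditional variances is at most $v$, is at most $\exp(-a^2/(2v+4a/3))$.
\item (Pinelis \cite{pinelis94}.) Suppose the $M_i$ take values in a Euclidean space and $\|M_i\|\le b$. Then $\Pr[\|\sum_{i\le N}M_i\|\ge a]\le2\exp(-a^2/(2Nb^2))$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Approximate centroid; Bertsimas and Vempala \cite{bertsimas04}]\label{lem:centroid}
Let a convex body in $\R^{d+1}$ be given by a membership oracle. Suppose it lies in the unit ball and contains the ball of radius $1/K$ about the origin. In time $\poly(d,\log K,\log(1/\delta'))$, one can average nearly uniform samples from the body to obtain a point $\bar w$ with the following property. With probability at least $1-\delta'$, every closed halfspace that contains $\bar w$ contains at least one third of the volume of the body.
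\end{lemma}

\end{document}
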